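\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf 1}

\title{Discrete Diffusion at Ramanujan Speed:\\ Optimal Forward Processes with Computable Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete diffusion model needs a forward process that is sparse, converges quickly, and has a computable transition kernel. Independent flips on $\{0,1\}^d$ have these properties but make order $d\log d$ transitions. Chen and Ying asked whether another graph could do better. They suggested Ramanujan graphs, while expecting that computing with them would be hard. We address both points. For every degree $3\le D\le\poly(d)$ and every fixed $\eta>0$, we construct a symmetric forward process with a polynomial-time computable kernel that converges after $(1+\eta)\frac{D}{D-2}\frac{d}{\log_2(D-1)}$ transitions. Up to the factor $1+\eta$, this is the count for a Ramanujan graph and is the least possible. At the degree of the hypercube it saves a factor of order $\log^2d$, and a truncated uniformization sampler needs about one score evaluation per transition. We also prove that the kernel of every bounded-degree expander requires probabilistic circuits of size $2^{\Omega(d)}$, under any labeling of its vertices. For bounded degree the two results match: the least number of transitions for accuracy $\epsilon$ and circuit size $S$ is $\Theta(d+d\log(1/\epsilon)/\log S)$.
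\end{abstract}

\section{Introduction}

A discrete diffusion model corrupts data with a continuous-time Markov chain (CTMC), learns the probability ratios between neighboring states, and uses them to run the chain backwards \cite{Cam22,LME23}. The forward chain is a design choice, and it controls three costs. Its degree is the output dimension of the score network. Its transition kernel appears in the denoising loss and must be evaluated during training. Its number of transitions is also the number of transitions of the reversed process.

Chen and Ying \cite{CY24} analyzed independent flips on $\{0,1\}^d$. The degree is $d$, the kernel is a product, and their uniformization sampler takes $O(d\log(d/\epsilon))$ steps. They ask whether a different graph can keep exponential convergence with fewer transitions. They name Ramanujan graphs as a candidate, with the reservation that numerical simulation would become hard.

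The difficulty is to have speed and a computable kernel together. The walk on a $D$-regular Ramanujan graph with $2^d$ vertices mixes after about
\begin{equation}\label{Kstar}
K_*=\frac{d\log 2}{h_D},\qquad h_D=\frac{D-2}{D}\log(D-1),
\end{equation}
steps \cite{LP16}, and no symmetric process of degree $D$ is faster. However, counting walks between two vertices is at least as hard as finding their distance, and we know of no bounded-degree Ramanujan family where this can be done in time $\poly(d)$. Walks that resample one symbol from an alphabet of size $\poly(d)$ have easy kernels, but need $\Omega(d)$ transitions by the coupon collector effect.

Our results are as follows.
\begin{itemize}
\item \emph{Ramanujan speed is compatible with a computable kernel} (Theorem \ref{main}). For each fixed $\eta>0$, we construct a symmetric process of degree at most $D$ that reaches KL error $\epsilon$ from every initial state within $(1+\eta)K_*$ expected transitions. Its kernel can be evaluated in time $\poly(d/\epsilon)$. For $D=d$, the count falls from about $\frac14d\log(d/\epsilon)$ to about $(1+\eta)d/\log_2d$.
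\item \emph{Expanders have no small sum-product representation of their kernel} (Theorem \ref{circuit}). If the spectral gap per transition is $g$, even a rough approximation of the kernel needs a probabilistic circuit of size $\exp(\Omega(gd/\log D))$. For bounded degree, our construction attains the resulting trade-off (Corollary \ref{tradeoff}).
\item \emph{The saving reaches the sampler once its clock is changed.} A clock that dominates all reversed rates rings $\Omega(d)$ times on every graph of polynomial degree (Proposition \ref{worst}). A truncated, state-dependent clock rings about once per transition (Theorem \ref{sampler}).
\end{itemize}

\paragraph{Organization of this paper}
Section \ref{prelim} collects facts about symmetric chains. Section \ref{frame} formulates the design problem and describes our forward process. Section \ref{results} states the main results. The longer proofs are in Appendix \ref{app}.

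\subsection{Related works}

\paragraph*{Theory of Discrete Diffusion}
Work after \cite{CY24} has mostly improved the sampler for a coordinatewise forward process. Huang et al.\ \cite{Hua25} introduced truncated uniformization, an idea we use in Section \ref{algsec}. Dmitriev, Huang and Wei \cite{DHW26} gave sharp bounds for $\tau$-leaping. Chen and Wang \cite{CW26} showed that $\tilde\Theta(\sqrt d)$ score queries are necessary and sufficient for certain random empirical measures; see \cite{XP26} for a lower bound in the Gaussian setting. Those samplers make many transitions per query, so they measure a different cost. Diffusions on Cayley graphs \cite{DF25} and learned forward processes \cite{Bar26} have also been proposed.

\paragraph*{Optimal Mixing and Navigation}
Lubetzky and Peres \cite{LP16} proved cutoff at \eqref{Kstar} on Ramanujan graphs, and Bordenave and Lacoin \cite{BL22} extended the entropic picture to lifts. Our analysis of small graphs follows their approach. For the Lubotzky--Phillips--Sarnak graphs, Sardari \cite{Sar17} conditionally finds paths about three times the optimal length, and shows that the arithmetic problem behind shortest paths is NP-hard under randomized reductions. To our knowledge, no earlier bounded-degree family approaches the mixing time \eqref{Kstar} and admits polynomial-time walk counting.

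Assembling a large graph from small optimal ones is a classical idea, used for the diameter in \cite{JS84}. Our process also borrows from lamplighter walks \cite{PR04} and fat trees \cite{Lei85}. The new point is an assembly that loses almost no entropy and keeps the kernel computable.

\paragraph*{Lower Bounds for Circuits}
Exponential lower bounds for sum-product networks are known for particular distributions \cite{MM14}, and good codes are known to have large trellises \cite{LV95}. Theorem \ref{circuit} is in this spirit, but uses only the degree and the spectral gap. Its proof uses the gate-quotient decomposition of \cite{VSBR83}.

\section{Preliminaries on Symmetric Markov Chains}\label{prelim}

Let $Q$ be a symmetric generator on $N$ states, $P(t)=e^{tQ}$ its kernel, and $\gamma$ the uniform distribution. Write $q(x)=-Q_{x,x}$, and let $\bar q$ and $\Lambda$ be the average and the maximum of $q$. The Dirichlet form is $\cE(f)=\sum_{\{x,y\}}Q_{x,y}(f(x)-f(y))^2$. Norms use counting measure, and $\gap$ is the minimum of $\cE(f)/\|f\|_2^2$ over nonzero $f$ with mean zero.

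Put $\Delta(t)=\max_x\TV(P_{x,\cdot}(t),\gamma)$. We use the standard facts \cite{LP17}
\begin{equation}\label{facts}
e^{-\gap\cdot t}\le2\Delta(t),\qquad \Delta(jt)\le(2\Delta(t))^j,\qquad (f(x)-f(y))^2\le R\,\cE(f),
\end{equation}
where $R$ is the largest effective resistance between two states. Summing only over states with $\mu(x)>1/N$ also gives
\begin{equation}\label{KLTV}
\KL(\mu\|\gamma)\le(1+\log N)\,\TV(\mu,\gamma).
\end{equation}

The next lemma turns mixing at a random time into mixing at a fixed time.

\begin{lemma}\label{stop}
Let $\sigma$ be a finite stopping time of a filtration in which the chain $(X_t)$ is Markov. Suppose the law of $X_\sigma$ is within TV distance $\xi$ of a distribution whose probabilities are at most $M/N$. Then for $t,u\ge0$,
$$\TV(\mathrm{Law}(X_{t+u}),\gamma)\le\xi+\PP(\sigma>t)+\sqrt{eM(1+\Lambda t)}\;e^{-\gap\cdot u}.$$
\end{lemma}

\begin{proof}
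Using $X_\sigma$ and an independent uniform variable, define an event $E$ with $\PP(E)\ge1-\xi$ and $\PP(X_\sigma=y,E)\le M/N$ for all $y$. Since $\gamma$ is stationary, also $\PP(X_{\sigma+s}=y,E)\le M/N$ for all $s\ge0$. Let $\nu(y)=\PP(X_t=y,\sigma\le t,E)$. The chain stays put during $[t,t+1/\Lambda]$ with conditional probability at least $1/e$, so
$$\frac{\nu(y)}{e\Lambda}\le\int_0^{t+1/\Lambda}\PP(X_{\sigma+s}=y,E)\,ds\le\Big(t+\frac1\Lambda\Big)\frac MN.$$
Hence $\|\nu P(u)-\|\nu\|_1\gamma\|_1\le\sqrt N\|\nu\|_2\,e^{-\gap\cdot u}\le\sqrt{eM(1+\Lambda t)}\,e^{-\gap\cdot u}$. The mass missing from $\nu$ is at most $\xi+\PP(\sigma>t)$.
\end{proof}

\section{Framework for Designing the Forward Process}\label{frame}

\subsection{General Procedure}

Let $p(t)=p(0)P(t)$, where $p(0)$ is a data distribution on $\{0,1\}^d$. At noise level $t$, the reversed process jumps from $x$ to $y$ at rate $Q_{y,x}c_{x,y}(t)$, where $c_{x,y}(t)=p_y(t)/p_x(t)$ is the discrete score. The denoising score entropy \cite{LME23} fits an estimator $s_{x,y}(t)$ to the targets $P_{X_0,y}(t)/P_{X_0,x}(t)$. This is where the kernel is needed.

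Call $Q$ \emph{$D$-sparse} if it is symmetric and each row has at most $D$ nonzero off-diagonal entries. The rates are otherwise arbitrary, and $D\ge3$ throughout. Define
$$K(Q,T)=\max_x\EE_x[\text{number of transitions in }[0,T]]\ \ge\ \bar qT.$$
Let $T_\epsilon$ be the first time at which $\KL(p(t)\|\gamma)\le\epsilon$ for every data distribution; by convexity it suffices to check point masses. The quantity to minimize is $K_\epsilon(Q)=K(Q,T_\epsilon)$. It does not change when time is rescaled.

\begin{proposition}\label{benchmark}
Every $D$-sparse generator satisfies $K_\epsilon(Q)\ge(1-O(\frac{\log d}{d}))K_*$ for $\epsilon\le1$.
\end{proposition}

For simple random walk this benchmark is classical. The weighted version combines known inequalities between entropy, speed and growth \cite{Gui80,GMM15}. We include a proof in Appendix \ref{pf-bench} for completeness.

\subsection{Cells joined by a hub as forward process}\label{construction}

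A state consists of a pointer and $m$ blocks of bits. The pointer travels through a \emph{hub} to one of $m$ \emph{cells}. While it is in cell $j$, it randomizes block $j$ at nearly $h_D$ nats per transition. The hub must spread the pointer's time evenly over the cells, use few transitions itself, and permit dynamic programming.

Fix $\eta\in(0,1/100)$. Constants in $O(\eta)$ are absolute. The constants $c,C_1$ and those in $O_\eta(\cdot)$ depend only on $\eta$.

\paragraph*{The cells}
A \emph{cell with $b$ bits} is a connected undirected multigraph $H$ on $V\times\{0,1\}^b$, together with an element $o\in V$ and an integer $1\le w\le D/3$. The vertices in $\{o\}\times\{0,1\}^b$ are its \emph{ports}. We require the following.
\begin{itemize}
\item Degrees are at most $D$, and at most $D-w$ at ports.
\item For $u,v\in V$, the $(u,v)$ block of the adjacency matrix has constant row and column sums.
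\end{itemize}
The \emph{cell chain} crosses each edge at rate $1/w$. Its $V$-coordinate is a symmetric Markov chain. The \emph{port chain} is the cell chain with all time spent outside the ports deleted.

Degrees depend only on the $V$-coordinate, and we put $\kappa=\sum_{v\in V}\deg(v)/w$. Let $M_H$ be the adjacency matrix, with loops added so that the row sums are $D-w$ at ports and $D$ elsewhere. Let $\Pi$ be the coordinate projection onto the ports, and let $G=(I-zM_H)^{-1}$, a formal power series in $z$.

\begin{proposition}\label{cell}
For every $D\ge3$ and $b\ge C_1\log D$ there is a cell with $b$ bits, with $V,w,\kappa$ independent of $b$, that has the following properties. Put $k=b\log2/h_D$.
\begin{enumerate}
\item[(a)] $\kappa\ge1/\eta$, and $\kappa,|V|,D/w\le C_1$. For some $j_0\in\{0,5\}$, $|V|+10+j_0$ is a power of two.
\item[(b)] The cell chain has gap at least $c$.
\item[(c)] At a time $\tau=(1+O(\eta))k/\kappa$, the port chain has $\Delta(\tau)=O_\eta(e^{-ck})$.
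\item[(d)] A zero-error randomized algorithm builds the cell in expected time $e^{O_\eta(k)}\poly(b)$. For $1\le i\le n+1$, any entry of $G(\Pi G)^{i-1}$ can be computed modulo $z^{n+1}$ in time $e^{O_\eta(k)}\poly(b,n)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{pf-cell}. For large $D$ the running time in (d) is far below the size $2^b$ of the cell. When $D=d$ we will have $b\asymp\log^2d$ or more, so tabulating the cell is not an option.

\paragraph*{The hub}
Let $m=4^h$. The hub is a layered graph. The vertices of each level are labeled by pairs $(\alpha,\beta)$ of binary words. On level $0$, $\alpha$ ranges over $\{0,1\}^{2h}$ and $\beta$ is empty. Each further level is obtained from the previous one by one of three operations:
\begin{itemize}
\item \emph{copy} joins $(\alpha,\beta)$ to $(\alpha,\beta)$;
\item \emph{split} joins $(\alpha,\beta)$ to $(\alpha,\beta0)$ and $(\alpha,\beta1)$;
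\item \emph{merge} joins $(\alpha0,\beta)$ and $(\alpha1,\beta)$ to $(\alpha,\beta)$.
\end{itemize}
Perform $j_0$ copies, then $h$ rounds of (copy, split, merge, merge), and then nine copies.

\begin{lemma}\label{hub}
The hub has $(10+j_0)m$ vertices. Its degrees are at most $3$, and equal $1$ on level $0$. All its effective resistances are $O(1)$. Forgetting $\beta$ maps it onto a tree.
\end{lemma}

\begin{proof}
The number of vertices is $j_0m+\sum_{i<h}5m2^{-i}+10m2^{-h}=(10+j_0)m$. The degrees and the last claim follow from the definition.

Send a unit flow upward from a vertex of level $0$, dividing it evenly at each split. It ends uniformly distributed on the top level, and its energy is at most $14+4\sum_i2^{-i}$. From an arbitrary vertex, first send a unit flow down to level $0$, dividing it evenly at each merge. Its energy is again bounded by a geometric series. Continue with a convex combination of the upward flows. Thus every vertex sends a flow of energy $O(1)$ to the same distribution, and Thomson's principle bounds the resistances.
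\end{proof}

\paragraph*{The generator}
Let $B$ consist of the hub and $m$ copies of $V$. Join the point $o_j$ of the $j$-th copy to the $j$-th vertex of level $0$, and count these links as hub edges. Then $|B|=m(|V|+10+j_0)$ is a power of two.

Put $L=\log(d/\epsilon)$ and $b_*=\lceil C_2L\log D\rceil$, where $C_2=C_2(\eta)$ will be chosen large. Let $m$ be the largest power of $4$ with $mb_*\le d/2$. Under the hypothesis of Theorem \ref{main} below, $m$ exists and $\log_2|B|\le d/2$. Use $\log_2|B|$ bits for the pointer $v\in B$. Divide the other bits into blocks $x_1,\dots,x_m$ whose lengths $b_j$ differ by at most one, so that $b_*\le b_j\le8b_*+1$. The graph on $\{0,1\}^d$ has two kinds of edges.
\begin{enumerate}
\item The pointer crosses a hub edge and the blocks stay fixed. These edges have multiplicity $w$.
\item The pointer is in the $j$-th copy of $V$, and $(v,x_j)$ crosses an edge of the cell with $b_j$ bits. The other blocks stay fixed.
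\end{enumerate}
Every degree is at most $D$, counting multiplicities. Let $\mathbf A$ be the adjacency matrix with loops added to make all row sums $D$, and set
\begin{equation}\label{gen}
Q=(\mathbf A-DI)/w.
\end{equation}

\section{Main Results}\label{results}

\subsection{An optimal forward process}

\begin{theorem}\label{main}
For every $\eta\in(0,1)$ there is $C=C(\eta)$ such that the following holds. Let $D\ge3$ and $\epsilon\in(0,1/2]$ satisfy $C\log(d/\epsilon)\log D\le d$. Then there are a $D$-sparse generator $Q$ on $\{0,1\}^d$ of the form \eqref{gen}, with $D/w\le C$, and a time $T\le CK_*$ such that:
\begin{enumerate}
\item $\Delta(T)\le(\epsilon/d)^2$ and $K_\epsilon(Q)\le K(Q,T)\le(1+\eta)K_*$.
\item After zero-error randomized preprocessing in expected time $(d/\epsilon)^C$, any entry of $\mathbf A^n$, $n\ge1$, can be computed exactly in time $(dn/\epsilon)^C$.
\end{enumerate}
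\end{theorem}

The proof is in Appendices \ref{pf-mix} and \ref{pf-kernel}. By Proposition \ref{benchmark}, the leading constant $K_*$ cannot be improved. By \eqref{facts}, convergence continues exponentially after time $T$.

Since $P(t)=e^{-Dt/w}\sum_n(t/w)^n\mathbf A^n/n!$, the kernel can be evaluated to additive error $\xi$ in time $\poly(d/\epsilon,t,\log(1/\xi))$. Two states joined by $n$ transitions have $P_{x,y}(t)\ge e^{-Dt/w}(t/w)^n/n!$, so this precision also gives the ratios in the denoising loss. The exact walk counts give distances and shortest paths as well.

\subsection{A lower bound for the kernels of expanders}

A \emph{probabilistic circuit} is a directed acyclic graph. Each gate $u$ computes a distribution on a nonempty set $I_u$ of bits, its \emph{scope}. A leaf computes a distribution on one bit. A sum gate computes a mixture of children with the same scope. A product gate computes the product of two children with disjoint scopes. The size is the number of gates. Allowing unnormalized nonnegative weights changes nothing, since each gate can be normalized. The model includes product formulas, hidden Markov models and nonnegative tree tensor networks.

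Let $\nu_t(x,y)=2^{-d}P_{x,y}(t)$, a distribution on $2d$ bits. Let $S(Q)$ be the least $S$ such that, for each $t$, some circuit of size at most $S$ is within TV distance $1/2$ of $\nu_t$. Independent flips have $S(Q)=O(d)$.

\begin{theorem}\label{circuit}
Let $d\ge90$, let $Q\ne0$ be $D$-sparse, and put $g=\gap/\bar q$. Then
$$S(Q)\ge\tfrac16\,2^{gd/(144\log_2D)}.$$
\end{theorem}

A Ramanujan graph has $g\ge1-2\sqrt{D-1}/D>0.05$. It therefore needs circuits of size $2^{\Omega(d/\log D)}$, however its vertices are labeled. Theorem \ref{main} avoids this obstruction because its gap per transition is only of order $\log(d/\epsilon)/K_*$, which is all that accuracy $\epsilon$ requires. For bounded degree this compromise is optimal.

\begin{corollary}\label{tradeoff}
Fix $D\ge3$. There is $C_D$ such that, for $d\ge C_D$, $d^{C_D}\le S\le2^d$ and $0<\epsilon\le1/4$,
$$\inf\{K_\epsilon(Q):Q\text{ is $D$-sparse},\ S(Q)\le S\}=\Theta_D\Big(d+\frac{d\log(1/\epsilon)}{\log S}\Big).$$
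\end{corollary}

Both statements are proved in Appendix \ref{pf-circuit}.

\subsection{The sampling algorithm and its analysis}\label{algsec}

Let $\lambda_x(t)=\sum_{y\ne x}Q_{y,x}c_{x,y}(t)$ be the total reversed rate. The sampler of \cite{CY24} uses a clock large enough to dominate $\lambda_x(t)$ at every state, and stops at a time $\delta$ with $\Lambda\delta$ small. Their belief that $\Omega(d)$ steps are needed is correct for such clocks on every graph of polynomial degree.

\begin{proposition}\label{worst}
Let $Q$ be $D$-sparse and let $p(0)$ be a point mass with $\TV(p(T),\gamma)\le1/4$. Suppose $r=\lfloor(d-3)/\log_2(D-1)\rfloor\ge1$ and $0<\delta<T$. Then
$$\int_\delta^T\max_x\lambda_x(t)\,dt\ge r\log\frac{r}{e\Lambda\delta}-\log4.$$
When $\Lambda\delta\le1$, this is $\Omega(d)$ for $D\le\poly(d)$ and $\Omega(d\log d)$ for bounded $D$.
\end{proposition}

\begin{proof}
Let $F$ be the complement of the ball of radius $r$ around the initial state. The ball has at most $3(D-1)^r\le\frac38 2^d$ points, so $p(T)$ gives $F$ mass at least $1/4$. Reaching $F$ takes more than $r$ transitions, so $p(\delta)$ gives it mass at most $(\Lambda\delta)^r/r!\le(e\Lambda\delta/r)^r$. Some $x\in F$ therefore has $p_x(T)/p_x(\delta)\ge\frac14(r/e\Lambda\delta)^r$. Now integrate the forward equation
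\begin{equation}\label{forward}
\partial_t\log p_x(t)=\lambda_x(t)-q(x).\qedhere
\end{equation}
\end{proof}

We therefore use a clock that dominates only the typical rate. The sole assumption on the score is the accuracy condition of \cite{CY24}, stated without dividing by the length of the time interval.

\begin{assumption}\label{acc}
With $\psi(c,s)=s-c+c\log(c/s)$,
$$\int_\delta^T\EE_{x\sim p(t)}\sum_{y\ne x}Q_{y,x}\,\psi\big(c_{x,y}(t),s_{x,y}(t)\big)\,dt\le\epsilon.$$
\end{assumption}

\paragraph*{Algorithm 1}
Put $n=\Lambda T$, $\theta=n^{-1/2}$, $a=\sqrt n\log(n/\epsilon)$ and $\delta=\sqrt\epsilon/\Lambda$.
\begin{enumerate}
\item Draw $x\sim\gamma$ and let $t$ decrease from $T$ to $\delta$.
\item In state $x$, run a Poisson clock of intensity $\rho_x(t)=q(x)+\theta\Lambda+a/t$.
\item When it rings, evaluate $s_{x,\cdot}(t)$ and put $\hat\lambda=\sum_{y\ne x}Q_{y,x}s_{x,y}(t)$. Move to $y\ne x$ with probability $Q_{y,x}s_{x,y}(t)/\max(\hat\lambda,\rho_x(t))$, and otherwise stay.
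\item Return the state at time $\delta$.
\end{enumerate}

\begin{theorem}\label{sampler}
Suppose $n\ge2$, $0<\epsilon\le1/2$, $\KL(p(T)\|\gamma)\le\epsilon$, and Assumption \ref{acc} holds. The output law $\hat p$ of Algorithm 1 satisfies $\KL(p(\delta)\|\hat p)\le3\epsilon$ and $\TV(p(0),\hat p)\le3\sqrt\epsilon$. The expected number of score evaluations is at most
$$K(Q,T)+2n\sqrt\epsilon+\sqrt n\,\big(1+\log^2(n/\epsilon)\big).$$
\end{theorem}

The proof is in Appendix \ref{pf-sampler}. The process of Theorem \ref{main} has $n=O_\eta(K_*)$. For $D\le\poly(d)$ and $\epsilon=d^{-\Theta(1)}$, every data distribution is thus sampled with $(1+\eta+o(1))K_*$ evaluations. For $D=d$ this is $O(d/\log d)$.

\paragraph*{Discussion on the scope of the results}
Our optimality statements concern transitions of symmetric chains, which is the setting of the hypercube and of Ramanujan graphs. Without symmetry the design problem is easy: for $D$ a power of two, a shift register that inserts $\log_2D$ fresh bits per step forgets its input in $\lceil d/\log_2D\rceil$ steps. We do not claim that Algorithm 1 minimizes score evaluations among all samplers. Theorem \ref{circuit} is unconditional, but applies to probabilistic circuits and not to arbitrary algorithms.

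\section{Conclusion}

Requiring a polynomial-time kernel costs an arbitrarily small factor in the number of transitions of a sparse symmetric forward process. A constant spectral gap, on the other hand, rules out small sum-product representations. Two directions remain.

\paragraph*{Cheaper kernels}
The exponent $C(\eta)$ is large, and the construction is not meant to be practical. Can one reach $(1+o(1))K_*$ transitions with a fixed polynomial running time? Does some bounded-degree expander have a kernel computable by an algorithm outside the circuit model?

\paragraph*{Learning the score on the new graph}
As in \cite{CY24}, we assume that an accurate score has been learned. How the choice of graph affects the difficulty of learning it is open.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Proposition \ref{benchmark}}\label{pf-bench}

Let $X_0\sim\gamma$, $T=T_\epsilon$ and $\bar K=\bar qT$. Let $\mathsf H$ be the conditional entropy of $X_T$ given $X_0$, so that $\mathsf H\ge d\log2-1$. Let $\bar r\le\bar K$ be the expected graph distance from $X_0$ to $X_T$. A sphere of radius $r$ has at most $\frac32(D-1)^r$ points, and a nonnegative integer variable with mean $\bar r$ has entropy at most $\log(e(1+\bar r))$. Therefore
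\begin{equation}\label{growth}
\mathsf H\le\bar r\log(D-1)+E,\qquad E=\log(5(1+\bar K)).
\end{equation}

Fix the initial state, let $p$ be the law at time $t$, and put $u_{xy}=|p_x-p_y|/(p_x+p_y)$. The derivative of the entropy is $\sum_{\{x,y\}}Q_{x,y}(p_x+p_y)\phi(u_{xy})$, where $\phi(u)=u\log\frac{1+u}{1-u}$. The derivative of the expected distance is at most $\sum_{\{x,y\}}Q_{x,y}(p_x+p_y)u_{xy}$. Averaged over the initial state, $\sum_{\{x,y\}}Q_{x,y}(p_x+p_y)$ equals $\bar q$.

The function $\phi$ is convex. Its tangent at $u_0=(D-2)/D$ gives
$$\phi(u)\ge(\log(D-1)+\beta)u-\beta u_0,\qquad \beta=\frac{D(D-2)}{2(D-1)}\ge\log(D-1).$$
Integrating in time, $\mathsf H\ge(\log(D-1)+\beta)\bar r-\beta u_0\bar K$. With \eqref{growth} this gives $\bar r\le u_0\bar K+E/\beta$, and hence $\mathsf H\le h_D\bar K+2E$. If $\bar K\ge K_*$ we are done. Otherwise $\bar K\le3d$, so $E=O(\log d)$ and the claim follows. \qed

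\subsection{Proof of Proposition \ref{cell}}\label{pf-cell}

We use two published results. For fixed $\ell\ge3$ and $\xi>0$, each of the following holds with probability tending to one as $n\to\infty$.
\begin{itemize}
\item All nontrivial adjacency eigenvalues of a random simple $\ell$-regular graph on $n$ vertices have modulus at most $2\sqrt{\ell-1}+\xi$ \cite{Fri08}.
\item The same bound holds for the new eigenvalues of a random $n$-lift of a fixed $\ell$-regular graph, that is, on the functions with sum zero on each fiber \cite[Theorem 2 and Section 1.5]{BC19}.
\end{itemize}
Such bounds can be checked in time $\poly(n)$, so repeated sampling finds these graphs. We treat large and small $D$ separately, with a threshold $D_0=D_0(\eta)$. In both cases, taking $C_1$ large makes $k$ as large as needed.

\subsubsection*{Large degree: $D\ge D_0$}

\paragraph*{Construction}
Choose an integer $\ell$ with $(4/\sqrt\ell)^\eta\le1/32$. Put $s=\lfloor\log_2(D/2\ell)\rfloor$ and $w=\lfloor\eta D/4\rfloor$. Take $D_0$ so large that $s\ge2\ell/\eta$, $s\ge(1-\eta)\log_2D$, $h_D\ge(1-\eta)\log D$ and $w\ge1$. Let
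$$k_0=\Big\lceil\frac{b}{(1-3\eta)s}\Big\rceil=(1+O(\eta))k.$$
Let $n_0$ be the power of two in $[k_0,2k_0)$, and put $r=b-\log_2n_0$. Take a simple $\ell$-regular graph $\Gamma$ on $n_0$ vertices whose walk matrix $W$ has all nontrivial eigenvalues at most $3/\sqrt\ell$ in modulus.

Assign to each edge $e$ of $\Gamma$ a linear map $Z_e:\FF_2^s\to\FF_2^r$, so that the images of any set of at least $(1-2\eta)k_0$ edges span $\FF_2^r$. Uniformly random maps work with probability at least $1/2$. Indeed, there are at most $2^{k_0\ell}$ sets of edges, and each such set fails with probability at most $2^{r-(1-2\eta)k_0s}\le2^{-\eta k_0s}\le2^{-2k_0\ell}$. The property can be checked in time $2^{k_0\ell}\poly(b)$.

Let $V=\{o\}$ and identify $\{0,1\}^b$ with $V(\Gamma)\times\FF_2^r$. For each edge $e=\{u,u'\}$ and each $\zeta\in\FF_2^s$, join $(u,y)$ to $(u',y+Z_e\zeta)$. This multigraph is regular of degree $\ell2^s\in(D/4,D/2]$. Hence $1/\eta\le\kappa\le4/\eta$, and (a) holds with $j_0=5$.

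\paragraph*{Mixing}
We show that a walk $u_0,\dots,u_{k_0}$ on $\Gamma$, from any starting vertex, rarely repeats an edge. Let $U$ be a fixed set of at most $n_0/\sqrt\ell$ vertices. Every positive power of $W$, restricted to $U\times U$, has norm at most $4/\sqrt\ell$. So the walk lies in $U$ at $j$ prescribed times with probability at most $\sqrt{n_0}(4/\sqrt\ell)^{j-1}$. There are at most $8^{k_0}$ choices of $U$ and of a set of times below $k_0$. Thus, except with probability $O_\eta(2^{-k_0})$, fewer than $\eta k_0$ steps start in $U$, simultaneously for all such $U$. This applies in particular to the set of vertices occurring more than $\sqrt\ell$ times among $u_0,\dots,u_{k_0-1}$.

A step from a vertex that has so far occurred at most $\sqrt\ell$ times repeats an edge with conditional probability at most $2/\sqrt\ell$. The probability of $\eta k_0$ or more such repeats is at most $2^{k_0}(2/\sqrt\ell)^{\eta k_0}\le2^{-k_0}$.

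So the walk uses at least $(1-2\eta)k_0$ distinct edges, except with probability $O_\eta(2^{-k_0})$. Given such a walk, the coordinate $y$ is exactly uniform. Also, $u_{k_0}$ is within $\sqrt{n_0}(3/\sqrt\ell)^{k_0}$ of uniform. The cell chain jumps at rate $\kappa$, so by time $\tau=(1+\eta)k_0/\kappa$ it has made $k_0$ jumps except with probability $e^{-ck}$. Every vertex is a port, which proves (c). Property (b), and hence connectedness, follows from \eqref{facts}.

\paragraph*{Computation}
Here $\Pi=I$, and $M_H$ is the adjacency matrix plus a multiple of $I$. It therefore suffices to count walks. For a set $F$ of edges of $\Gamma$, let $\mathcal V_F$ be the span of the images of $Z_e$, $e\in F$. Let $N_j(u,u',F)$ count the walks of length $j$ from $u$ to $u'$ whose set of edges is exactly $F$. The number of walks of length $j$ from $(u,y)$ to $(u',y')$ is
$$2^{sj}\sum_FN_j(u,u',F)\,\frac{\one\{y+y'\in\mathcal V_F\}}{|\mathcal V_F|}.$$
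A recursion in $j$ over pairs $(u',F)$ computes $N_j$, and Gaussian elimination computes the last factor. There are at most $2^{k_0\ell}$ sets $F$, which proves (d).

\subsubsection*{Small degree: $3\le D<D_0$}

There are finitely many such $D$, so constants may depend on $D$. Set $w=1$.

\paragraph*{Construction}
The walk on the $D$-regular tree with unit rate on each edge has speed $D-2$. For large $t_0$, the following event has probability at least $1-\eta$: by time $t_0$ the walk has made at most $r_1=2Dt_0$ jumps, and it is then at distance at least $r_0=(1-\eta)(D-2)t_0$ from its start.

The kernel restricted to this event is a combination of averages over spheres of radii $r\in[r_0,r_1]$, with nonnegative weights of sum at most one. The average over a sphere of radius $r$ is a polynomial in the adjacency operator, bounded by $(r+1)(D-1)^{-r/2}$ on $[-2\sqrt{D-1},2\sqrt{D-1}]$. This is the standard bound for spherical functions on the tree. So the restricted kernel is a polynomial $\varphi$ in the adjacency operator. Put
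$$\varrho=\exp\big(-(1-2\eta)Dh_Dt_0/2\big).$$
Fix $t_0$ so large that $(r_1+1)(D-1)^{-r_0/2}<\varrho$ and $\varrho^{-\eta}\ge2$. By continuity, there is a rational $\lambda_0>2\sqrt{D-1}$ with $|\varphi|\le\varrho$ on $[-\lambda_0,\lambda_0]$.

Fix a connected simple $D$-regular graph on a set $V$ such that $|V|+10$ is a power of two. Choose an edge $e_0$ on a cycle, and an endpoint $o$ of $e_0$. Take $|V|$ so large that the ball $V_0$ of radius $r_1+1$ around $o$ has at most $\eta|V|$ vertices. Let $H'$ be a $2^b$-lift of this graph with all new eigenvalues in $[-\lambda_0,\lambda_0]$. Obtain the cell $H$ by deleting the edges above $e_0$. Then $\kappa=D|V|-2$, and (a) holds with $j_0=0$. The cell has $e^{O_\eta(k)}$ vertices, so matrix multiplication gives (d).

\paragraph*{Mixing of the cell chain}
Let $U$ be the kernel of the cell chain at time $t_0$. Let $F$ be $\varphi$ applied to the adjacency matrix of $H'$, with the rows above $V_0$ replaced by zero. A walk that starts outside $V_0$ and makes at most $r_1$ jumps never reaches an endpoint of a deleted edge. Hence $0\le F\le U$ entrywise, and $\|U-F\|\le1$. Both $F$ and $U$ commute with the projection $J$ that averages over fibers, and $\|F(I-J)\|\le\varrho$.

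Expand $U^j=(F+(U-F))^j$. This labels each of $j$ consecutive periods as a success ($F$) or a failure. A period starting outside $V_0$ fails with conditional probability at most $\eta$. The $V$-coordinate is a fixed irreducible chain with uniform stationary law. By exponential concentration for finite Markov chains and Chernoff's bound, the following holds except with probability $O_\eta(e^{-cj})$: at most $2\eta j$ periods start in $V_0$, and at most $2\eta j$ of the others fail.

Let $\Sigma$ be the sum of the words in the expansion with at least $(1-4\eta)j$ factors $F$. Take $j=\lceil(1+9\eta)k/(Dt_0)\rceil$. Since $h_Dk=b\log2$,
$$\|\Sigma(I-J)\|\le2^j\varrho^{(1-4\eta)j}\le\varrho^{(1-5\eta)j}\le2^{-(1+\eta)b/2}.$$
By Cauchy--Schwarz, each row of $U^j(I-J)$ therefore has $\ell^1$ norm at most $\sqrt{|V|}\,2^{-\eta b/2}+O_\eta(e^{-cj})$. The rows of $U^jJ$ are within $O_\eta(e^{-cj})$ of uniform, by mixing on $V$. So at time $t_1=jt_0$ the cell chain has $\Delta(t_1)=O_\eta(e^{-ck})$. Now \eqref{facts} gives (b).

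\paragraph*{Mixing of the port chain}
The port chain is symmetric and has rates at most $D$. Its Dirichlet form at $f$ equals that of the cell chain at the harmonic extension of $f$. Its gap is therefore at least that of the cell chain.

Let $\sigma$ be the time spent at ports up to $t_1$. This is a stopping time in the time-changed filtration, and $\sigma\le t'=(1+\eta)t_1/|V|$ except with probability $O_\eta(e^{-ck})$. The state of the port chain at $\sigma$ is the first port visited at or after $t_1$. From a uniform start the first port visited is uniform, since each path in $V$ permutes the fiber. So this state is within $O_\eta(e^{-ck})$ of uniform. Lemma \ref{stop} with $M=1$ gives (c) at $\tau=(1+\eta)t'$, and $\kappa\tau=(1+O(\eta))Dt_1=(1+O(\eta))k$. \qed

\subsection{Proof of Theorem \ref{main}: the number of transitions}\label{pf-mix}

We prove the bound with $1+O(\eta)$; the theorem follows by decreasing $\eta$. Let $k$ and $\tau$ be the largest of the values in Proposition \ref{cell} over the $m$ cells. Since $h_D\asymp\log D$,
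$$k\asymp C_2L,\qquad \tau=\Theta_\eta(k),\qquad mk\le(d+m)\log2/h_D\le(1+\eta)K_*.$$
The constants $c$ and $O_\eta(\cdot)$ below do not depend on $C_2$. The pointer is a symmetric chain on $B$. Call its generator $Q_B$ and its Dirichlet form $\cE_B$. Hub edges have rate one, so by Lemma \ref{hub} its largest effective resistance is $R=O_\eta(1)$.

\paragraph*{The spectral gap}
The operators $J_j$ that average over block $j$ commute with each other and with $Q$. It suffices to bound the gap on each joint eigenspace. If $f$ has mean zero and depends only on the pointer, \eqref{facts} gives $\|f\|_2^2\le R|B|\,\cE(f)$.

Otherwise $J_jf=0$ for some $j$. Put $\bar f(v)=\|f(v,\cdot)\|_2$. The constant row and column sums and Cauchy--Schwarz give $\cE_B(\bar f)\le\cE(f)$. With the other blocks fixed, $f$ has mean zero on cell $j$, so Proposition \ref{cell}(b) gives $c\bar f(o_j)^2\le\cE(f)$. By \eqref{facts}, $\max\bar f\le(c^{-1/2}+R^{1/2})\cE(f)^{1/2}$. In both cases, after decreasing $c$,
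\begin{equation}\label{gap}
\gap\ge c/|B|.
\end{equation}

\paragraph*{Every cell receives its share of time}
Let $\ell_j(t)$ be the time the pointer spends at $o_j$ up to $t$. For $f:B\to\mathbb R$ and $\vartheta>0$, \eqref{facts} and Cauchy--Schwarz give
$$\|f\|_2^2\le|B|\,(R+1/\vartheta)\,\big(\cE_B(f)+\vartheta f(o_j)^2\big).$$
This bounds the top eigenvalue of $Q_B-\vartheta\one_{o_j}$. By the Feynman--Kac formula, from any initial state,
$$\EE e^{-\vartheta\ell_j(t)}\le\sqrt{|B|}\,\exp\Big(-\frac{\vartheta t}{|B|(1+\vartheta R)}\Big).$$
Take $\vartheta=\eta/R$ and $t_2=(1+\eta)^2|B|\tau$. Let $\sigma$ be the first time at which all the $\ell_j$ are at least $\tau$. Markov's inequality and a union bound give
$$\PP(\sigma>t_2)\le m\sqrt{|B|}\,e^{-\eta^2\tau/R}.$$

\paragraph*{Convergence}
Delete the time the pointer spends inside cells away from the points $o_j$. In the remaining process, the pointer performs the unit-rate walk along hub edges, and block $j$ runs its port chain while the pointer is at $o_j$. Conditional on this pointer path, the blocks at $\sigma$ are independent, and each has run for time at least $\tau$. By Proposition \ref{cell}(c), $X_\sigma$ is within $O_\eta(me^{-ck})$ of a law under which the blocks are uniform given the pointer. That law has probabilities at most $|B|2^{-d}$.

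Let $T=t_2+\eta|B|\tau=O_\eta(K_*)$. Lemma \ref{stop} with $M=|B|$ and \eqref{gap} give $\Delta(T)=O_\eta(d^2e^{-ck})$. For large $C_2$ this is at most $(\epsilon/d)^2$. By \eqref{KLTV}, $T_\epsilon\le T$.

\paragraph*{Counting transitions}
The rate $q$ depends only on the pointer. The hub has at most $15m$ vertices, each of rate at most $3$. Hence
$$|B|\bar q\le m(\kappa+46)\le(1+46\eta)m\kappa,\qquad \bar qT\le(1+O(\eta))m\kappa\tau\le(1+O(\eta))K_*.$$
By \eqref{gap}, after time $O_\eta(m\log d)$ the pointer is at each vertex with probability at most $(1+\eta)/|B|$, whatever its start. Since $\Lambda\le C_1$, the expected number of earlier transitions is $O_\eta(m\log d)$, which is at most $\eta mk$ for large $C_2$. Thus $K(Q,T)\le(1+O(\eta))K_*$. \qed

\subsection{Proof of Theorem \ref{main}: computing the kernel}\label{pf-kernel}

We count walks of length $n$, including loops, from $(v,x)$ to $(v',x')$. Power series in $z$ are taken modulo $z^{n+1}$.

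Forget $\beta$ and contract each copy of $V$ to a leaf. This maps $B$ onto a tree $\mathcal T$ with $O(m)$ nodes and degrees at most $3$. Let $u_0$ and $u_1$ be the images of $v$ and $v'$. All hub vertices above a node $u$ have the same number $a_u$ of loops. They also have the same number $a_{uu'}\in\{w,2w\}$ of edges toward each neighbor $u'$. For a step out of a cell, put $a_{uu'}=w$. For now, if $v'$ is in the hub, we sum over its label $\beta$.

\paragraph*{Walks above a given walk on the tree}
Project a walk to $\mathcal T$ and erase the steps that stay at a node. Fix a projected walk. Suppose it crosses from $u$ to $u'$ exactly $n_{uu'}$ times, so that it visits $u$ exactly $n_u=\sum_{u'}n_{uu'}+\one\{u=u_1\}$ times. The walks above it, counted by length, have generating function
\begin{equation}\label{weight}
\prod_{(u,u')}(za_{uu'})^{n_{uu'}}\prod_uF_u(n_u).
\end{equation}
For a hub node, $F_u(i)=(1-a_uz)^{-i}$. For cell $j$, put $\xi_j=(v,x_j)$ if $v$ lies in that cell and $\xi_j=(o,x_j)$ otherwise. Define $\xi'_j$ from $(v',x')$ in the same way. Block $j$ is frozen between visits, so each visit resumes at the port where the previous one ended. Therefore
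$$F_j(0)=\one\{\xi_j=\xi_j'\},\qquad F_j(i)=\big[G(\Pi G)^{i-1}\big]_{\xi_j,\xi_j'}\quad(i\ge1).$$
Proposition \ref{cell}(d) computes these in time $\poly(dn/\epsilon)$, since $k\asymp C_2L$.

\paragraph*{Summing over walks on the tree}
The crossing numbers satisfy $n_{uu'}-n_{u'u}=1$ along the directed path from $u_0$ to $u_1$, and $n_{uu'}=n_{u'u}$ on the other edges. So there is one free integer in $[0,n]$ per edge.

Given these numbers, a walk is determined by the ordered list of exits at each node. A family of lists comes from a walk exactly when each nonempty list at a node $u\ne u_1$ ends with the neighbor toward $u_1$. This is the last-exit bijection of the BEST theorem \cite{Sta99}, applied to a tree. The number of admissible lists at $u$ is a multinomial coefficient or zero, and depends only on the numbers $n_{uu'}$.

After multiplying by \eqref{weight}, the summand is a product of one factor per node, each depending only on the at most three incident edge variables. Eliminating the variables from the leaves to the top level takes $O(m(n+1)^3)$ operations on power series. All coefficients are integers of polynomial length.

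\paragraph*{The last label}
Suppose $v'$ is in the hub. Walks that visit no cell have $x=x'$, and are counted by powering a matrix of size $O(m)$. The other walks are equally distributed over the final label $\beta$. To see this, fix a word in $\{0,1\}^h$ and add its prefix of the appropriate length to every $\beta$, modulo $2$. This is an automorphism of the hub that fixes level $0$, and we apply it to the part of the walk after its last visit to a cell.

To count these other walks, run the elimination once for each possible least index $j$ of a visited cell, imposing $n_1=\dots=n_{j-1}=0<n_j$. Add the results and divide by the number of labels. \qed

\subsection{Proofs of Theorem \ref{circuit} and Corollary \ref{tradeoff}}\label{pf-circuit}

Rescale time so that $\bar q=1$; then $g\le2$. Put $t=d/(8\log_2D)$ and $b=2gt\le d$. We may assume $b\ge2$, since otherwise the bound is trivial. Let a circuit of size $S$ compute $\mu$ with $\TV(\mu,\nu_t)\le1/2$. Densities are taken with respect to uniform measure, and $f_u$ is the density computed at gate $u$. The plan is to show that $\nu_t$ is nearly uniform on any $b$ bits but concentrated as a whole, and that a small circuit cannot reproduce this.

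\paragraph*{Small sets of bits}
Fixing at most $b$ of the $2d$ bits defines an event $A\times A'$ with $\gamma(A)\gamma(A')\ge2^{-b}$. The spectral gap gives
$$\nu_t(A\times A')\le\gamma(A)\gamma(A')+e^{-gt}\sqrt{\gamma(A)\gamma(A')}\le2\gamma(A)\gamma(A').$$
By Markov's inequality, any density $f$ on at most $b$ bits satisfies, for every $M>0$,
\begin{equation}\label{small}
\nu_t(f>M)\le2/M.
\end{equation}

\paragraph*{Decomposing a large gate}
Let $|I_u|=n>b$, and descend randomly from $u$. At a sum gate, choose a child according to its weight. At a product gate, stop if both children have scope size at most $n-b/2$. Otherwise move to the larger child and set the other aside. Every gate visited has scope size greater than $n-b/2>1$, so the descent stops at a product gate. Hence
\begin{equation}\label{decomp}
f_u=\sum_v\pi_{uv}\,f_{uv}\,f_{v'}f_{v''}.
\end{equation}
Here $\pi_{uv}$ is the probability of stopping at $v$, and $v',v''$ are the children of $v$. The factor $f_{uv}$ is the expected product of the densities set aside, given that the descent stops at $v$. It is a density on $I_u\setminus I_v$, a set of fewer than $b/2$ bits.

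Put $M=32S^2$. Call $z\in\{0,1\}^{2d}$ \emph{good} if $f_u(z)\le M$ for all gates with $|I_u|\le b$, and $f_{uv}(z)\le M$ for all pairs in \eqref{decomp}. There are at most $2S^2$ conditions, so by \eqref{small} the good points have $\nu_t$-mass at least $7/8$.

We claim that at a good point
$$f_u(z)\le M^{\omega(|I_u|)},\qquad \omega(n)=\max(1,4n/b-1).$$
This is immediate for $n=|I_u|\le b$. For $n>b$, use \eqref{decomp} and induction on $n$. It suffices to show $1+\omega(n')+\omega(n'')\le4n/b-1$ whenever $n'+n''\le n$ and $n',n''\le n-b/2$. If $\omega(n')=\omega(n'')=1$, this follows from $n>b$. If exactly one of them is $1$, it follows from $n',n''\le n-b/2$. If neither is, it follows from $n'+n''\le n$. At the output gate we obtain $\mu(z)\le M^{8d/b}4^{-d}$.

\paragraph*{Comparison with the support of the kernel}
The chain started from $\gamma$ makes $t$ expected transitions by time $t$. So pairs at distance at most $4t$ have $\nu_t$-mass at least $3/4$. There are at most $2^d\cdot3(D-1)^{4t}\le3\cdot2^{3d/2}$ such pairs. The good ones have $\nu_t$-mass at least $5/8$, and hence $\mu$-mass at least $1/8$. Therefore
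$$\tfrac18\le3\cdot2^{-d/2}M^{4d/(gt)}.$$
For $d\ge90$ this gives $\log_2(32S^2)\ge gt\,(\frac18-\frac5{4d})\ge gt/9$. So $S\ge\frac16 2^{gt/18}$, which is Theorem \ref{circuit}. \qed

\paragraph*{Proof of Corollary \ref{tradeoff}}
By \eqref{facts} and Pinsker's inequality, $e^{-\gap\cdot T_\epsilon}\le\sqrt{2\epsilon}$. If $S(Q)\le S$, Theorem \ref{circuit} then gives
$$K_\epsilon(Q)\ge\bar qT_\epsilon\ge\frac{\log(1/2\epsilon)}{2g}\ge\frac{d\log(1/2\epsilon)}{288\log_2D\,\log_2(6S)}.$$
Together with Proposition \ref{benchmark}, this is the lower bound.

For the upper bound, apply Theorem \ref{main} with $\eta=1/2$ and accuracy $de^{-L}$, where $L=c_D\log S$. Its hypotheses hold when $c_D$ is small and $C_D$ is large. By \eqref{facts} and \eqref{KLTV}, the KL error at time $jT$ is at most $2de^{-jL}$. This is at most $\epsilon$ for $j=1+\lceil\log(1/\epsilon)/L\rceil$. The Markov property gives $K(Q,jT)\le\frac32jK_*$, which has the required order.

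It remains to bound $S(Q)$. For $t\ge T$, the uniform distribution approximates $\nu_t$. For $t\le T$, truncate the Poisson series for $P(t)$ at $n\le4DT/w$, which loses mass at most $1/4$. For fixed pointers $v,v'$, the computation in Appendix \ref{pf-kernel} uses only nonnegative coefficients, and multiplies only functions of disjoint sets of blocks. It is thus a probabilistic circuit, with a separate gate for each coefficient of each power series. Its inputs are functions of the pairs $(x_j,x_j')$, each a sum of at most $4^{b_j}=e^{O_D(L)}$ products of one-bit indicators. Multiply by the indicator of $(v,v')$ and sum over the $|B|^2$ pairs. This gives $S(Q)\le e^{O_D(L)}\le S$ for small $c_D$. \qed

\subsection{Proof of Theorem \ref{sampler}}\label{pf-sampler}

Algorithm 1 exactly simulates the chain with rates $\min(1,\rho/\hat\lambda)\,Q_{y,x}s_{x,y}$, where $\rho=\rho_x(t)$. By \cite[Proposition 2]{CY24}, the KL divergence from the true reversed path law to the simulated one is $\KL(p(T)\|\gamma)$ plus the integral in Assumption \ref{acc} for the rescaled score.

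\paragraph*{The cost of truncation}
Write $\lambda=\lambda_x(t)$. If $\hat\lambda>\rho$, rescaling changes the integrand at $(x,t)$ by $\rho-\hat\lambda+\lambda\log(\hat\lambda/\rho)$. Over $\hat\lambda\ge\rho$, this is largest at $\hat\lambda=\max(\lambda,\rho)$. The change is therefore at most
$$\frac{(\lambda-\rho)_+^2}{2\rho}\le\frac{t\,(\lambda-\rho)_+^2}{2a}.$$

Uniformize the forward chain with a Poisson process $N_t$ of rate $\Lambda$. Differentiating the Poisson weights gives $t\,\partial_t\log p_x(t)=\EE[N_t-\Lambda t\mid X_t=x]$. By \eqref{forward},
$$t(\lambda-\rho)=\EE[N_t-(1+\theta)\Lambda t-a\mid X_t=x].$$
We have $u_+^2\le e^{\theta u}/\theta^2$, and $e^\theta\le1+\theta+\theta^2$ for $\theta\le1$. Jensen's inequality gives
$$\EE\big[t^2(\lambda-\rho)_+^2\big]\le\theta^{-2}e^{-\theta a}\exp\big(\Lambda t(e^\theta-1-\theta-\theta^2)\big)\le\theta^{-2}e^{-\theta a}=\epsilon.$$
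The total cost of truncation is at most $\epsilon\log(T/\delta)/(2a)\le\epsilon$.

\paragraph*{Error and complexity}
The path divergence is thus at most $3\epsilon$, which gives the KL bound. By Pinsker's inequality, the two path laws are within TV distance $2\sqrt\epsilon$. Since $\TV(p(0),p(\delta))\le\Lambda\delta=\sqrt\epsilon$, the TV bound follows.

The expected number of evaluations is the expectation of $\int_\delta^T\rho\,dt$ along the simulated path. The integral of $q$ lies in $[0,n]$, and its mean under the true path law is at most $K(Q,T)$. Its mean under the simulated law is therefore at most $K(Q,T)+2n\sqrt\epsilon$. The other two terms of $\rho$ contribute at most $\theta n+a\log(T/\delta)\le\sqrt n\,(1+\log^2(n/\epsilon))$. \qed

\end{document}
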